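# PROJECTION-FREE NON-SMOOTH CONVEX PROGRAMMING WITH FEW MATRIX-VECTOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection-free sub-gradient method of Asgari and Neely reaches error $O(1/\sqrt T)$ with $T$ linear optimizations. On its leading example, the nuclear-norm ball, each of these is a singular vector problem whose required accuracy grows with $T$. Solving them by the Lanczos method gives a bound of about $T^{5/4}$ matrix-vector products. We show that this polynomial overhead can be removed. After a second queue is added to the method, $\log_2T+8$ products per iteration give the same convergence rate in expectation, in every dimension, with exact or stochastic sub-gradients. The number of products needed for error $\epsilon$ thus drops from $\tilde O(\epsilon^{-5/2})$ to $O(\epsilon^{-2}\log(1/\epsilon))$, which is optimal up to the logarithm. In contrast, a singular vector solver that must follow an arbitrary queue of the same size and speed needs $\Omega(T^{11/10})$ products.

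**Key words.** Projection-free optimization, Non-smooth convex programming, Nuclear norm, Matrix-vector complexity

**MSC codes.** 90C25, 65F15, 68Q17

## 1. Introduction

Projection-free methods are usually compared by the number of linear optimizations they solve. This presumes that a linear optimization is cheap. The standard example is the nuclear-norm ball

$$\mathcal B_\tau\overset{def}{=}\{X\in\mathbb R^{m\times n}:\|X\|_*\le\tau\},$$

where a projection takes a singular value decomposition but a linear optimization takes only the top pair of singular vectors. Asgari and Neely [1] motivate their method for non-smooth objectives by this example, and they count the top pair as a linear-time computation. Our algorithm is built on theirs, so we recall it first. It minimizes a Lipschitz convex function $f$ over a compact convex set $\mathcal X$.

**Algorithm 1.1** One-queue Algorithm [1]

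1. Require $T\ge1$, $\alpha>0$, $\eta>0$, $X_1\in\mathcal X$. Set $Y_1=X_1$ and $Q_0=0$.
2. **for** $1\le k\le T-1$ **do**
3. $\quad Q_k=Q_{k-1}+Y_k-X_k$
4. $\quad g_k\in\partial f(Y_k)$
5. $\quad X_{k+1}\in\operatorname{Argmax}_{X\in\mathcal X}\langle Q_k,X\rangle$
6. $\quad Y_{k+1}=\frac1{\alpha+\eta}(\alpha Y_k+\eta X_{k+1}-\eta Q_k-g_k)$
7. **end for**
8. **return** $\bar X=\frac1T\sum_{k=1}^TX_k$

The linear-time count hides the dependence on accuracy. On $\mathcal B_\tau$, Line 5 tolerates an additive error of order $\tau^2$ [2], while the queue $Q_k$ can have norm of order $\tau\sqrt T$. The relative accuracy must therefore be about $1/\sqrt T$. The Lanczos method guarantees this after $O(T^{1/4}\log n)$ matrix-vector products [12]. With $T\approx\epsilon^{-2}$ iterations, the total is $\tilde O(\epsilon^{-5/2})$ products, where $\tilde O$ hides logarithms.

This paper asks whether the linear-time count can be made true. *Can the rate $O(1/\sqrt T)$ be kept when each iteration multiplies the queue by only a few vectors?*

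### 1.1. Main Result

The answer is yes. Suppose that $f$ is $G$-Lipschitz in the Frobenius norm.

- Algorithm 3.1 uses one sub-gradient and at most $\log_2T+8$ products per iteration. Its expected error is at most $10G\tau/\sqrt T$ (Theorem 3.1). Stochastic sub-gradients are allowed (Theorem 4.1).
- On $\mathcal B_\tau$, an entire iteration takes $O(mn\log^2T)$ arithmetic operations, for all $m,n$ and $T\ge 2$ (Theorem 3.2).
- The number of products is optimal up to one logarithm (Theorem 5.1).
- No solver for Line 5 can match this count if it relies only on the size of $Q_k$ and of its increments. Such a solver needs $\Omega(T^{11/10})$ products, even with warm starts and unlimited memory (Theorem 5.2).

The algorithm splits $Q_k$ into a known low-rank part and a remainder. The remainder is treated as a second queue. It is served by a short power iteration, and its backlog is fed into the update of $Y_k$.

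### 1.2. History and Related Work

Frank-Wolfe methods with approximate eigenvectors were developed for smooth objectives in [9, 10]. For non-smooth objectives, $\Omega(\epsilon^{-2})$ linear optimizations are necessary [13]. This number, together with $O(\epsilon^{-2})$ sub-gradients, was attained in [17] and then by the single-loop method of [1]. That method has been extended to inexact oracles and functional constraints [2], and to Hölder-smooth objectives [20]. These optimality results count linear optimizations, and not the work inside them.

When that work is counted, the exponent $5/2$ is the best we know of in the literature on non-smooth problems of this kind. It appears in the conditional gradient augmented Lagrangian method for semidefinite programs [19], and in sketched matrix multiplicative weights [5], which works under an operator-norm assumption. Krylov methods can be made faster by exploiting a bound on the Frobenius norm [3]. Theorem 5.2 limits what any such improvement can do for Line 5.

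Several ingredients are borrowed. The drift argument follows [1] and the virtual queue method of [14]. Storing the remainder of a power step for later use is the error feedback of [18]. Moving rank-one pieces of a fixed matrix into an explicit model, and measuring progress by the Frobenius norm, is used for matrix games in [11]. Our matrix changes at every step, and the new point is to control this change by feedback. The eigendecomposition update is that of [8]. Theorem 5.2 uses the Wishart conditioning argument of [4]. A related lower bound for finding many eigenvectors was proved in [15], in a dimension too large for our purpose.

## 2. Preliminaries

Matrices are $m\times n$ with $m\ge n$, and $\langle A,X\rangle=\operatorname{tr}(A^\top X)$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix and the Euclidean norm of a vector. The largest singular value is $\|\cdot\|_{op}$, and the sum of the singular values is $\|\cdot\|_*$. We use the inequalities

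$$\|X\|_{op}\le\|X\|\le\|X\|_*,\qquad \langle A,X\rangle\le\|A\|_{op}\|X\|_*.$$

### 2.1. A Short Power Iteration

For a matrix $A$ and an integer $q\ge1$, the routine $\mathrm{Power}(A,q)$ draws a fresh vector $z\sim\mathcal N(0,I_n)$ and returns

$$v=\frac{(A^\top A)^qz}{\|(A^\top A)^qz\|},\qquad w=Av.$$

If the denominator is zero, $v$ is any unit vector. The routine uses $2q+1$ products. The next statement is a variant of the random-start analysis of [12], with the Frobenius norm in place of the dimension.

**THEOREM 2.1.** *Let $(w,v)=\mathrm{Power}(A,q)$ and $E=A-wv^\top$. Then:*

*(i) $\|E\|^2=\|A\|^2-\|w\|^2$.*

*(ii) $\|E\|_{op}\le\|A\|_{op}$.*

*(iii) $\mathbb E\|w\|^2\ge\frac14\|A\|_{op}^2-4^{-q}\|A\|^2$.*

*Proof.* See Appendix A. ∎

### 2.2. Problem setup

The function $f$ is convex and $G$-Lipschitz on all of $\mathbb R^{m\times n}$, as in [1]. The set $\mathcal X$ is closed and convex, and we are given $X_1\in\mathcal X$ such that

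$$\|X-X_1\|_*\le\tau,\quad\forall X\in\mathcal X.\tag{2.1}$$

We write $X^*$ for a minimizer of $f$ over $\mathcal X$. The main examples, both with $X_1=0$, are $\mathcal B_\tau$ and the spectrahedron $\mathcal S_\tau=\{X\succeq0:\operatorname{tr}X\le\tau\}$.

We measure cost in two ways. In the *product model*, an algorithm keeps matrices in registers whose entries it cannot read. It may:

- store a known matrix, or a linear combination of registers with known coefficients;
- store a sub-gradient of $f$ taken at the content of a register;
- multiply a register, or its transpose, by a known vector and read the result.

The last operation is one *product*. Computation with known data is free, and the output must be a known matrix. Algorithm 1.1 with a Lanczos solver is of this form.

The *arithmetic cost* counts all work outside the sub-gradient oracle. Exact real arithmetic operations, square roots, comparisons and Gaussian samples each cost one unit.

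## 3. Two-queue Algorithm for Exact Sub-gradients

The algorithm maintains the decomposition $Q_k=S_k+E_k$. The matrix $S_k$ is a known sum of $k$ rank-one terms, and $E_k$ is the second queue.

**Algorithm 3.1** Two-queue Algorithm

1. Require integers $T,q\ge1$ and constants $\alpha,\eta>0$. Set $Y_1=X_1$ and $Q_0=E_0=S_0=0$.
2. **for** $1\le k\le T-1$ **do**
3. $\quad Q_k=Q_{k-1}+Y_k-X_k$ and $A_k=E_{k-1}+Y_k-X_k$
4. $\quad(w_k,v_k)=\mathrm{Power}(A_k,q)$
5. $\quad E_k=A_k-w_kv_k^\top$ and $S_k=S_{k-1}+w_kv_k^\top$
6. $\quad g_k\in\partial f(Y_k)$
7. $\quad$Choose $X_{k+1}\in\mathcal X$ with $\langle S_k,X_{k+1}\rangle\ge\max_{X\in\mathcal X}\langle S_k,X\rangle-\tau^2$
8. $\quad Y_{k+1}=\frac1{\alpha+2\eta}\big(\alpha Y_k+2\eta X_{k+1}-\eta(Q_k+E_k)-g_k\big)$
9. **end for**
10. **return** $\bar X=\frac1T\sum_{k=1}^TX_k$

Only Line 4 uses products, because Line 7 involves only the known matrix $S_k$.

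The term $E_k$ in Line 8 is the essential change. The growth of $\|E_k\|^2$ is governed by $\langle E_k,Y_{k+1}-X_{k+1}\rangle$, which can be of order $\tau\|E_k\|$. Removing one rank-one piece cannot offset this when $E_k$ has high rank. Line 8 lets the analysis replace $Y_{k+1}$ by $X^*$, and $\langle E_k,X^*-X_{k+1}\rangle$ is at most $2\tau\|E_k\|_{op}$. A constant-factor approximation of the top singular value offsets that amount, up to $O(\tau^2)$.

**THEOREM 3.1** (Convergence of Algorithm 3.1). *For any integer $T\ge1$, take*

$$\alpha=\frac{G\sqrt T}{\tau},\qquad\eta=\frac{G}{8\tau\sqrt T},\qquad q=\lceil\log_4(32T)\rceil.$$

*Then each iteration of Algorithm 3.1 uses at most $\log_2T+8$ products, and*

$$\mathbb E\{f(\bar X)\}-f(X^*)\le\frac{10\,G\tau}{\sqrt T}.$$

*Proof.* See Appendix B. ∎

Line 7 does not conceal an expensive computation. Its input changes by rank one per iteration, so a spectral decomposition can be updated instead of recomputed.

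**THEOREM 3.2** (Arithmetic cost). *Let $\mathcal X$ be $\mathcal B_\tau$ or $\mathcal S_\tau$, let $T\ge2$, and use the parameters of Theorem 3.1. Each iteration of Algorithm 3.1 can be carried out with $O(mn\log^2T)$ operations. If $f$ depends on only $s$ given entries of its argument, then $O((s+mT)\log^2T)$ operations also suffice, with $\bar X$ returned in factored form.*

*Proof.* See Appendix C. ∎

For comparison, we state the guarantee of the one-queue method.

**THEOREM 3.3** (Convergence of Algorithm 1.1). *With exact linear optimization, $\alpha=G\sqrt T/\tau$ and $\eta=G/(2\tau\sqrt T)$, Algorithm 1.1 satisfies $f(\bar X)-f(X^*)\le3G\tau/\sqrt T$.*

*Proof.* See Theorem 3.1 of [1]. ∎

The constant thus rises from $3$ to $10$, while the products per iteration fall from $O(T^{1/4}\log n)$ to $O(\log T)$. Up to logarithms, an iteration costs as much as one unconstrained sub-gradient step on a dense matrix.

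We do not use fast matrix multiplication. It can speed up block methods on dense matrices without reducing their number of products, and we make no comparison with running times obtained that way.

## 4. Two-queue Algorithm for Stochastic Sub-gradients

Suppose now that Line 6 returns a random matrix $g_k$. Conditionally on everything that precedes the call, assume that its mean lies in $\partial f(Y_k)$ and that $\|g_k\|^2$ has mean at most $B^2$, where $B\ge G$.

**THEOREM 4.1** (Convergence with stochastic sub-gradients). *For any integer $T\ge1$, take $\alpha=B\sqrt T/\tau$, and take $\eta$ and $q$ as in Theorem 3.1. Then*

$$\mathbb E\{f(\bar X)\}-f(X^*)\le\frac{(1.1B+9G)\,\tau}{\sqrt T}.$$

*Proof.* See Appendix B. ∎

Averaging $\lceil B^2/G^2\rceil$ independent samples in each iteration reduces the second moment to at most $2G^2$. Hence error $\epsilon\le G\tau/2$ is reached with

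$$O\Big(\frac{B^2\tau^2}{\epsilon^2}\Big)\text{ samples}\qquad\text{and}\qquad O\Big(\frac{G^2\tau^2}{\epsilon^2}\log\frac{G\tau}{\epsilon}\Big)\text{ products}.$$

The noise level does not affect the number of products.

## 5. Lower bounds

We give two lower bounds. The first applies to every algorithm in the product model. The second applies to solvers that cannot influence the queue.

### 5.1. Arbitrary algorithms

**THEOREM 5.1.** *Let $\mathcal X=\mathcal B_\tau$ with $m\ge n\ge4N$. Consider a randomized algorithm in the product model that uses at most $N$ products and at most $mN$ sub-gradients. There is a convex $G$-Lipschitz function on which its expected error is at least $G\tau/(4\sqrt N)$.*

*Proof.* See Appendix D. ∎

Together with Theorem 3.1, this places the best error after $N$ products between constant multiples of $G\tau/\sqrt N$ and $G\tau\sqrt{(\log N)/N}$.

### 5.2. Solvers that only follow the queue

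Set $\tau=1$. The queue of Algorithm 1.1 has norm $O(\sqrt T)$ and increments of norm $O(1)$. Since it moves slowly, one might hope to carry out Line 5 by warm starts. The following game describes that approach.

An adversary starts from $Q_1=0$. In each round $k=1,\dots,T$, a *tracker* may multiply any linear combination of $Q_1,\dots,Q_k$, or its transpose, by vectors of its choice. It then outputs $X_{k+1}\in\mathcal B_1$ of rank at most one and suffers the nonnegative loss

$$\|Q_k\|_{op}-\langle Q_k,X_{k+1}\rangle.$$

The adversary sees the output and chooses $Q_{k+1}$ with $\|Q_{k+1}-Q_k\|\le1$ and $\|Q_{k+1}\|\le\sqrt T$.

**THEOREM 5.2.** *There is an absolute constant $c>0$ with the following property. Let $1\le\kappa\le cT^{1/15}$ and $m\ge n\ge T^{3/5}$. If a randomized tracker always uses at most $c\,\kappa^{-3/2}\,T^{11/10}$ products in total, then some adversary makes its expected total loss exceed $\kappa T$.*

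*Proof.* See Appendix E. ∎

The analysis of Algorithm 1.1 asks for total loss $O(T)$, so this approach costs $\Omega(\epsilon^{-11/5})$ products. The theorem does not assert that a fixed objective makes Algorithm 1.1 generate the hard sequence. Algorithm 3.1 avoids the bound because its unresolved part $E_k$ influences the next increment.

## 6. Conclusions and Open Problems

Non-smooth convex optimization over the nuclear-norm ball does not require running an accurate singular vector solver on the queue. A second queue reduces the work to logarithmically many products per sub-gradient, and the resulting total is nearly optimal.

It remains open whether a constant number of products per iteration suffices. Another question is whether the stored factors of $S_k$ can be avoided, which might remove the term $mT$ from the sparse bound in Theorem 3.2. Our operation counts assume exact arithmetic, and we have not studied the method numerically.

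## Appendix A. Proof of Theorem 2.1

*Proof.* We have $E=A(I-vv^\top)$, which gives (i) and (ii).

For (iii), assume $A\ne0$ and put $\sigma=\|A\|_{op}$. Let $\sigma^2=\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A^\top A$, and let $z_i$ be the coordinates of $z$ in an orthonormal eigenbasis. Then $\|w\|^2$ is the average of the $\lambda_i$ with weights proportional to $\lambda_i^{2q}z_i^2$. Define

$$\Sigma=\sum_{i:\,\lambda_i<\lambda_1/2}(\lambda_i/\lambda_1)^{2q}z_i^2.$$

The indices in this sum have total weight at most $\Sigma/(z_1^2+\Sigma)$, so

$$\|w\|^2\ge\frac{\sigma^2}2\Big(1-\frac{\Sigma}{z_1^2+\Sigma}\Big).$$

The variable $\Sigma$ is independent of $z_1$, and $\mathbb E\Sigma\le2^{1-2q}\|A\|^2/\sigma^2$. Bounding the density of $z_1$ by $1/\sqrt{2\pi}$ gives

$$\mathbb E\frac{\Sigma}{z_1^2+\Sigma}\le\sqrt{\frac\pi2}\;\mathbb E\sqrt\Sigma\le\sqrt\pi\,2^{-q}\,\frac{\|A\|}{\sigma}.$$

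Therefore

$$\mathbb E\|w\|^2\ge\frac{\sigma^2}2-2^{-q}\sigma\|A\|\ge\frac{\sigma^2}4-4^{-q}\|A\|^2.\qquad∎$$

## Appendix B. Proof of Theorems 3.1 and 4.1

For the analysis, define $Q_T$, $A_T$ and $g_T$ by Lines 3 and 6. Lines 3 and 5 give

$$Q_t=\sum_{k=1}^t(Y_k-X_k)\quad(t\le T),\qquad Q_k=S_k+E_k\quad(k<T).\tag{B.1}$$

Define

$$L_k=\tfrac12\|Q_k\|^2+\tfrac12\|A_k\|^2,\qquad\Psi_k=\eta L_k+\tfrac\alpha2\|Y_k-X^*\|^2.$$

**LEMMA B.1.** *For $1\le k<T$, every run of Algorithm 3.1 satisfies*

$$\Psi_{k+1}-\Psi_k+\langle g_k,Y_k-X^*\rangle\le\frac{\|g_k\|^2}{2\alpha}+\eta\Big(5\tau^2+4\tau\|A_k\|_{op}-\frac12\|w_k\|^2\Big).$$

*Proof.* Put $D=Y_{k+1}-X_{k+1}$. Then $Q_{k+1}=Q_k+D$ and $A_{k+1}=E_k+D$. By Theorem 2.1(i),

$$L_{k+1}-L_k=\langle Q_k+E_k,D\rangle+\|D\|^2-\tfrac12\|w_k\|^2.\tag{B.2}$$

Line 8 gives the minimizer of the $\alpha$-strongly convex function

$$h(Y)=\langle g_k,Y-Y_k\rangle+\frac\alpha2\|Y-Y_k\|^2+\eta\langle Q_k+E_k,Y-X_{k+1}\rangle+\eta\|Y-X_{k+1}\|^2.$$

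Hence

$$h(Y_{k+1})\le h(X^*)-\frac\alpha2\|Y_{k+1}-X^*\|^2.\tag{B.3}$$

The first two terms of $h$ sum to at least $-\|g_k\|^2/(2\alpha)$. Using (B.2),

$$h(Y_{k+1})\ge-\frac{\|g_k\|^2}{2\alpha}+\eta\Big(L_{k+1}-L_k+\frac12\|w_k\|^2\Big).$$

By (2.1), $\|X^*-X_{k+1}\|\le\|X^*-X_{k+1}\|_*\le2\tau$. Since $Q_k+E_k=S_k+2E_k$, Line 7 and Theorem 2.1(ii) give

$$\langle Q_k+E_k,X^*-X_{k+1}\rangle\le\tau^2+4\tau\|A_k\|_{op}.$$

Thus

$$h(X^*)\le\langle g_k,X^*-Y_k\rangle+\frac\alpha2\|Y_k-X^*\|^2+\eta\big(5\tau^2+4\tau\|A_k\|_{op}\big).$$

Substitute the two bounds on $h$ into (B.3). ∎

*Proof of Theorems 3.1 and 4.1.* Exact sub-gradients are the case $B=G$. The number of products per iteration is $2q+1\le\log_2T+8$. All iterates have finite second moments, by induction on $k$.

Theorem 2.1(iii) and the inequality $4\tau\sigma-\sigma^2/8\le32\tau^2$ give

$$\mathbb E\Big\{4\tau\|A_k\|_{op}-\frac12\|w_k\|^2\ \Big|\ A_k\Big\}\le32\tau^2+\frac{\|A_k\|^2}{64T}.$$

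Write $a_k=\frac\eta2\mathbb E\|A_k\|^2$ and fix $t\le T$. Sum Lemma B.1 over $k<t$, and use

$$\Psi_1\le\frac{\alpha\tau^2}2,\qquad\langle g_t,Y_t-X^*\rangle\le\frac\alpha2\|Y_t-X^*\|^2+\frac{\|g_t\|^2}{2\alpha}.$$

Taking expectations,

$$a_t+\frac\eta2\mathbb E\|Q_t\|^2+\sum_{k=1}^t\mathbb E\langle g_k,Y_k-X^*\rangle\le\frac{\alpha\tau^2}2+\frac{TB^2}{2\alpha}+37\eta T\tau^2+\frac1{32T}\sum_{k<t}a_k.\tag{B.4}$$

Let $\bar X_t$ and $\bar Y_t$ be the averages of the first $t$ iterates, and put $\Delta_t=t\,(\mathbb Ef(\bar X_t)-f(X^*))$. Since $\bar X_t\in\mathcal X$, we have $\Delta_t\ge0$. Unbiasedness, convexity, the Lipschitz property and (B.1) give

$$\sum_{k=1}^t\mathbb E\langle g_k,Y_k-X^*\rangle\ge t\,\big(\mathbb Ef(\bar Y_t)-f(X^*)\big)\ge\Delta_t-G\,\mathbb E\|Q_t\|.$$

Also, $\frac\eta2\|Q_t\|^2-G\|Q_t\|\ge-G^2/(2\eta)$. So (B.4) becomes

$$a_t+\Delta_t\le H+\frac1{32T}\sum_{k<t}a_k,$$

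where

$$H=\frac{\alpha\tau^2}2+\frac{TB^2}{2\alpha}+37\eta T\tau^2+\frac{G^2}{2\eta}=\Big(B+\frac{69}8G\Big)\tau\sqrt T.$$

Because $a_t$ and $\Delta_t$ are nonnegative, induction gives $a_t+\Delta_t\le\frac{32}{31}H$ for all $t\le T$. Taking $t=T$,

$$\mathbb Ef(\bar X)-f(X^*)\le\frac{32B+276G}{31}\cdot\frac\tau{\sqrt T}.$$

This implies Theorem 4.1. For $B=G$ it implies Theorem 3.1, since $308/31<10$. ∎

## Appendix C. Proof of Theorem 3.2

We use the following result of [7]. For distinct numbers $\mu_1,\dots,\mu_r,d_1,\dots,d_r$, the matrix with entries $1/(\mu_i-d_j)$ can be multiplied by a vector in $O(r\log^2(2r))$ operations. The next lemma is the method of [8], written for exact arithmetic.

**LEMMA C.1.** *Let $M=U\Lambda U^\top$, where $\Lambda$ is diagonal and $U$ has $n$ rows and fewer than $r$ orthonormal columns, with $r\le n+1$. Suppose $\|M\|_{op}\le1$, $\|a\|\le1$ and $0<\zeta<1$. In $O(nr\log^2(2r/\zeta))$ operations one can compute a factorization of the same form, with at most one more column, that is within $\zeta$ of $M\pm aa^\top$ in operator norm.*

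*Proof.* Negating $M$ reduces the minus sign to the plus sign. If $a$ is outside the range of $U$, append its normalized residual to $U$, with diagonal entry zero. Rename the number of columns $r$ and put $z=U^\top a$. After permuting columns and changing their signs, the diagonal entries satisfy $d_1\le\dots\le d_r$, and $z\ge0$.

Let $\delta$ be a sufficiently small constant multiple of $\zeta/r$. Replace $d_j$ by $d_j+j\delta$ and $z_j$ by $z_j+\delta$. This changes $\operatorname{diag}(d)+zz^\top$ by $O(r\delta)$. Now the $d_j$ are $\delta$-separated, $z_j\ge\delta$, and $\|z\|\le2$.

The eigenvalues $\mu_i$ of this matrix are the roots of

$$\sum_j\frac{z_j^2}{\mu-d_j}=1.$$

There is one in each interval $(d_i,d_{i+1})$ and one in $(d_r,d_r+4]$. If $|\mu_i-d_j|<\delta/2$, the equation gives $z_j^2/|\mu_i-d_j|\le1+8/\delta$. Hence $|\mu_i-d_j|\ge\delta^3/9$ for all $i,j$.

Bisection finds all roots to accuracy $\delta^4/9$ in $O(r^2\log(1/\delta))$ operations. Call the results $\hat\mu_i$. Each difference $\hat\mu_i-d_j$ then has relative error at most $\delta$. Define $\hat z_j>0$ by

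$$\hat z_j^2=\frac{\prod_i(\hat\mu_i-d_j)}{\prod_{i\ne j}(d_i-d_j)}.$$

Evaluating the characteristic polynomial at $d_j$ shows that the same formula with the true roots gives $z_j^2$. So the right side is positive, and $\|\hat z-z\|=O(r\delta)$.

The characteristic polynomial of $\operatorname{diag}(d)+\hat z\hat z^\top$ agrees with $\prod_i(\mu-\hat\mu_i)$ at all $r$ points $d_j$. Both are monic of degree $r$, so they are equal. The exact eigenvalues of this matrix are therefore the $\hat\mu_i$, with eigenvectors $\big(\hat z_j/(\hat\mu_i-d_j)\big)_j$.

Their norms take $O(r^2)$ operations to compute. By [7], multiplying the $n$ rows of $U$ by the normalized eigenvector matrix takes $O(nr\log^2(2r))$ operations. The total error is $O(r\delta)\le\zeta$. ∎

*Proof of Theorem 3.2.* Rescale so that $G=\tau=1$. Then $\alpha\ge1$ and $\eta\le1/8$, and Lemma B.1 gives

$$\Psi_{k+1}\le\Psi_k+\sqrt{2\Psi_k}+2\sqrt{\Psi_k}+2\le\big(\sqrt{\Psi_k}+2\big)^2.$$

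Thus, on every run, the norms of $Q_k$, $A_k$, $S_k$ and $w_k$ are bounded by a fixed polynomial in $T$. All lines other than Line 7 cost $O(mn\log T)$ operations.

Consider Line 7 for $\mathcal B_1$. With $b=S_{k-1}^\top w_k+\frac12\|w_k\|^2v_k$, we have

$$S_k^\top S_k=S_{k-1}^\top S_{k-1}+\tfrac12(b+v_k)(b+v_k)^\top-\tfrac12(b-v_k)(b-v_k)^\top.$$

Apply Lemma C.1 twice per iteration, after scaling, with absolute error $1/(4T)$ each time. This maintains a factorization $U\Lambda U^\top$ within $1/2$ of $S_k^\top S_k$, with at most $\min\{n,2T\}$ columns. The two updates cost $O(n\min\{n,T\}\log^2T)$.

Let $\hat\lambda$ be the largest diagonal entry of $\Lambda$, and let $u$ be the corresponding column of $U$. If $\hat\lambda\le1/2$, then $\|S_k\|_{op}\le1$, and $X_{k+1}=0$ satisfies Line 7. Otherwise $S_ku\ne0$ and $\|S_ku\|^2\ge\|S_k\|_{op}^2-1$. Hence $\|S_ku\|\ge\|S_k\|_{op}-1$, and $X_{k+1}=S_kuu^\top/\|S_ku\|$ satisfies Line 7.

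For $\mathcal S_1$, maintain $(S_k+S_k^\top)/2$ within $1/2$ in the same way. Take $X_{k+1}=uu^\top$ if $\hat\lambda>0$, and $X_{k+1}=0$ otherwise.

Finally, suppose that $f$ depends on $s$ entries. Every $g_k$ is supported on those entries. Each matrix in the algorithm is then a matrix with that support plus a linear combination of the at most $2T$ rank-one matrices $X_j$ and $w_jv_j^\top$. Store it in this form, and also keep its values on the $s$ entries, which is all the oracle needs. A linear combination or a product now costs $O(s+mT)$, which gives the second bound. ∎

## Appendix D. Proof of Theorem 5.1

*Proof.* Put $\rho=\tau/\sqrt{4N}$. Draw $W$ uniformly from the sphere of radius $\rho$ in the space of matrices supported on the first $4N$ columns. This space has dimension $4mN$, and $\|W\|_*\le\sqrt{4N}\rho=\tau$. Let $f(X)=G\|X-W\|$, so the optimal value is zero. At $X=W$ the oracle returns zero. It suffices to bound the average error over $W$ with the algorithm's random seed fixed.

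We reveal extra information so that every register has the form $C+\beta W$ with $C$ and $\beta$ known. At a sub-gradient call on such a register, reveal $\langle C,W\rangle$. Since $\|W\|=\rho$, this determines $\|C+(\beta-1)W\|$, so the sub-gradient again has the stated form. At a product, reveal $Wv$ or $W^\top u$. This amounts to at most $m$ linear measurements of $W$.

In total there are at most $2mN$ adaptively chosen linear measurements. We may assume that they are orthonormal and that there are exactly $2mN$ of them.

By rotation invariance, the unmeasured component of $W$ is at every stage conditionally uniform on a centered sphere in the unmeasured subspace. When $j$ dimensions remain, a measurement multiplies its expected squared norm by $1-1/j$. The final component $W^\perp$ therefore satisfies $\mathbb E\|W^\perp\|^2=\rho^2/2$.

The output $\hat X$ is determined by the measurements, and $W^\perp$ is conditionally symmetric. Hence

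$$\mathbb E\|\hat X-W\|\ge\mathbb E\|W^\perp\|\ge\frac{\mathbb E\|W^\perp\|^2}{\rho}=\frac{\tau}{4\sqrt N}.\qquad∎$$

## Appendix E. Proof of Theorem 5.2

Write $W\sim\mathcal W_d$ if $W=\Gamma\Gamma^\top$, where $\Gamma$ is $d\times d$ with independent standard Gaussian entries. We use three known facts.

**(F1)** (Bartlett decomposition.) The first column of $W$ is $(a,\sqrt a\,\xi)$, where $a\sim\chi_d^2$ and $\xi\sim\mathcal N(0,I_{d-1})$. The Schur complement of $a$ has law $\mathcal W_{d-1}$. These three objects are independent.

**(F2)** Suppose that a deterministic procedure multiplies $W$ by $p<d$ adaptively chosen orthonormal vectors, the columns of $V$. Complete $V$ to an orthonormal basis using only the answers. In this basis, the Schur complement of $V^\top WV$ has law $\mathcal W_{d-p}$ [4].

**(F3)** We have $\|W\|_{op}\le9d$ with probability at least $1-e^{-d/2}$ [6]. There is an absolute constant $C_0\ge9$ such that, for $K\le d/2$, the $K$-th smallest eigenvalue of $W$ is at most $C_0K^2/d$ with probability at least $1-C_0e^{-K^2/C_0}$ [16].

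**LEMMA E.1.** *If $W\sim\mathcal W_j$ and $t>0$, then $t\,\mathbb E\operatorname{tr}(W+tI)^{-1}\le1+\sqrt{jt}$.*

*Proof.* Put $R=(W+tI)^{-1}$. Differentiation gives

$$\frac{\partial(R\Gamma)_{ab}}{\partial\Gamma_{ab}}=R_{aa}-R_{aa}(\Gamma^\top R\Gamma)_{bb}-(R\Gamma)_{ab}^2.$$

Sum over $a,b$, integrate by parts, and use $\operatorname{tr}(RW)=j-t\operatorname{tr}R$. This gives

$$j\ge\mathbb E\operatorname{tr}(RW)=t\,\mathbb E(\operatorname{tr}R)^2-\mathbb E\operatorname{tr}(R^2W)\ge t\,(\mathbb E\operatorname{tr}R)^2-\mathbb E\operatorname{tr}R.$$

So $x=t\,\mathbb E\operatorname{tr}R$ satisfies $x^2-x\le jt$, which implies the claim. ∎

**LEMMA E.2.** *In the setting of (F2), let $d\ge8$, $p\le d/2$ and $1\le t\le d$. The number $\nu$ of eigenvalues of $V^\top WV$ that are at most $t$ satisfies $\mathbb E\nu\le18\,p\sqrt{t/d}$.*

*Proof.* For a positive definite matrix $P$, define $\phi(P)=\ln\det(I+tP^{-1})$. Let $\Phi_j$ be the mean of $\phi$ under $\mathcal W_j$. It is finite, because by (F1) the determinant of a Wishart matrix is a product of chi-squared variables.

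Write $W$ in blocks with $W_{11}=V^\top WV$, and let $\widetilde W$ be the Schur complement of $W_{11}$. The corresponding Schur complement in $W+tI$ is $\widetilde W+tI+F$, where

$$F=W_{21}\big(W_{11}^{-1}-(W_{11}+tI)^{-1}\big)W_{12}\succeq0.$$

Taking determinants,

$$\phi(W)=\phi(W_{11})+\phi(\widetilde W)+\ln\det\big(I+(\widetilde W+tI)^{-1}F\big).\tag{E.1}$$

The last term is nonnegative, and $\phi(W_{11})\ge\nu\ln2$. By (F2),

$$(\ln2)\,\mathbb E\nu\le\Phi_d-\Phi_{d-p}.$$

To bound the right side, apply (E.1) in dimension $j$, where $d/2<j\le d$, with one fixed vector. By (F1), $W_{11}=a$ and $F=\frac t{a+t}\xi\xi^\top$. Using $\ln(1+x)\le x$, the identity $\mathbb E(1/a)=1/(j-2)$, independence and Lemma E.1,

$$\Phi_j-\Phi_{j-1}\le\frac t{j-2}\Big(1+\mathbb E\operatorname{tr}(\widetilde W+tI)^{-1}\Big)\le\frac{t+1+\sqrt{dt}}{d/4}\le12\sqrt{\frac td}.$$

Sum over $j=d-p+1,\dots,d$ and use $12/\ln2<18$. ∎

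*Proof of Theorem 5.2.* Define

$$K=\Big\lfloor\frac{\sqrt T}2\Big\rfloor,\quad J=\Big\lfloor\frac T{4K}\Big\rfloor,\quad d=\lfloor K^{6/5}\rfloor,\quad h=33\kappa,\quad p=\Big\lfloor\frac d{72\sqrt{C_0}\,h^{3/2}}\Big\rfloor,$$

and put $\theta=C_0K^2/d$ and $\lambda=9d/\theta$.

If $c$ is small enough, the assumption $1\le\kappa\le cT^{1/15}$ forces $T$ to be large and gives $4K\le p\le d/2$. It follows that $1\le h\theta\le d$, and hence $\lambda\ge h$. Moreover, $JK\ge T/8$, and $Jp$ is at least a constant multiple of $\kappa^{-3/2}T^{11/10}$. We may therefore assume that the tracker uses at most $Jp/8$ products.

The adversary uses only the top-left $d\times d$ block. Restricting an output to this block preserves its loss and increases neither its rank nor its nuclear norm. So we may take $m=n=d$.

*The adversary.* There are $J$ phases of $4K$ rounds, each starting and ending at $Q=0$. In each phase, draw a fresh $W\sim\mathcal W_d$ and put

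$$M=\lambda I-W/\theta.$$

Call the phase *good* if both bounds in (F3) hold. This has probability at least $3/4$. In a good phase, $0\preceq M\preceq\lambda I$, the matrix $M$ has at least $K$ eigenvalues that are at least $\lambda-1$, and

$$\|M\|\le\lambda\sqrt d\le d^{5/2}/K^2\le K.$$

A good phase has three parts:

1. For $K$ rounds, the adversary adds $M/K$.
2. For $K$ *test rounds*, it subtracts the tracker's latest output.
3. For $2K$ rounds, it returns to zero in equal steps.

In other phases, and in any leftover rounds, it stays at zero. Every increment has norm at most $1$, and $\|Q\|\le2K\le\sqrt T$ throughout.

*What the tracker can find.* Fix a phase, and condition on the earlier phases and on the tracker's seed. Simulate the phase as if it were good. Every matrix in the simulation is a known multiple of $W$ plus a known matrix, so each product can be answered by one product with $W$.

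Stop the simulation if the tracker asks for more than $p/2$ products. Otherwise, at the end, also multiply $W$ by the left and right singular vectors of the $K$ test outputs. After orthonormalizing and padding, this is a procedure as in (F2), with exactly $p$ vectors $V$. Let $\nu$ count the eigenvalues of $V^\top WV$ that are at most $h\theta$. By Lemma E.2,

$$\mathbb E\nu\le18\,p\,\sqrt{hC_0}\,\frac Kd\le\frac K{4h}.\tag{E.2}$$

*The loss in one phase.* Suppose that the phase is good and that the tracker uses at most $p/2$ products in it. Then the simulation agrees with the real run. Let $Z_1,\dots,Z_K$ be the test outputs, and let $Z$ be their sum.

In test round $i$, the queue is $M-\sum_{j<i}Z_j$. It differs from $M$ by a matrix of rank less than $K$, so its operator norm is at least $\lambda-1$. The tracker's total value is

$$\sum_{i=1}^K\Big\langle M-\sum_{j<i}Z_j,\;Z_i\Big\rangle\le\langle M,Z\rangle-\frac12\|Z\|^2+\frac K2.$$

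The row and column spaces of $Z$ lie in the range of $V$, so $\langle M,Z\rangle=\langle V^\top MV,V^\top ZV\rangle$. Truncate the eigenvalues of $V^\top MV$ at $\lambda-h$. This writes it as a matrix of operator norm at most $\lambda-h$ plus a matrix of Frobenius norm at most $h\sqrt\nu$. Since $\|Z\|_*\le K$,

$$\langle M,Z\rangle-\frac12\|Z\|^2\le(\lambda-h)K+h\sqrt\nu\,\|Z\|-\frac12\|Z\|^2\le(\lambda-h)K+\frac{h^2\nu}2.$$

The loss in this phase is therefore at least $(h-\frac32)K-\frac12h^2\nu$.

*The total loss.* At most $J/4$ phases use more than $p/2$ products, and in expectation at most $J/4$ phases are not good. The preceding bound thus applies to at least $J/2$ phases in expectation. All losses and all the counts $\nu$ are nonnegative. By (E.2), the expected total loss is at least

$$\frac J2\Big(h-\frac32\Big)K-\frac{JhK}8\ge\frac{JhK}4\ge\frac{hT}{32}>\kappa T.\qquad∎$$
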